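# One Constraint per Client Defeats Variance Reduction: Round Complexity of Federated Bilevel Optimization under Strong Convexity and LICQ

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated bilevel optimization, $N$ clients train a shared variable while each solves its own lower-level problem. Inequality constraints in these problems make the objective nonsmooth. We determine how many rounds are needed to come within $O(\epsilon)$ of an $\epsilon$-stationary point of this objective, rather than of a penalized surrogate. We assume smooth data, strongly convex lower levels, and a uniform linear independence constraint qualification (LICQ), but not strict complementarity. With $N\ge2$, $A$ clients per round, fixed problem constants, and unrestricted dimension, the answer is

$$\Theta\Big(\epsilon^{-2}\big(1+n/A\big)\Big),\qquad n=\min\{N,\epsilon^{-2}\}.$$

The lower bound needs only one scalar variable and one constraint per client. It covers randomized algorithms that choose their clients and allow each up to $e^{cn}$ local queries per round. Without constraints, variance reduction needs only $O(\sqrt n\,\epsilon^{-2})$ client contacts, so a single constraint removes its entire benefit.

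The upper bound uses random participation, exact local solves, and a global piecewise-quadratic minimization at the server. We show that the target itself is NP-hard. A polynomial-time server nevertheless attains the optimal number of rounds for $N\le\epsilon^{-2}$ if the constraint budgets may be perturbed by $O(\epsilon^2)$ on average.

## 1 Introduction

Bilevel optimization (BLO) selects an upper-level (UL) variable according to the solution it induces in a lower-level (LL) problem. In the federated version each client owns an LL problem, and only a fraction $p$ of the clients responds in a round. Fairness, sparsity, and robustness requirements enter as client-specific LL constraints.

FedBiC (Anonymous, 2026) treats this setting by combining the gap function of Yao et al. (2025) with a server-side table of stale gradients. It reaches an $\epsilon$-stationary point of a fixed-penalty surrogate in $O(1/(p\epsilon^2))$ rounds. Its guarantee for the original problem is asymptotic. That guarantee requires full participation, together with LICQ, a second-order condition, and strict complementarity at the limit. The last condition excludes points where an active set changes, although minimizers can lie at such points.

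Two questions follow. Can the original problem be solved at the rate $1/(p\epsilon^2)$ when active sets change? And is this rate the right one? For unconstrained, strongly convex LL problems it is not, because variance reduction saves a factor $\sqrt N$ in client contacts.

### 1.1 Our Approach: Tables of Local Models

We answer both questions under strong convexity and uniform LICQ.

**Upper bounds.** Our algorithm, FedMoT, stores a piecewise-affine model for each client. Unlike a stale gradient, a stale model predicts where the active set will change. FedMoT solves the original problem in $O((\epsilon^{-2}+\log N)/p)$ expected rounds for every $p>0$ (Theorem 4.3). A sampled variant removes the dependence on $N$ (Theorem 4.4). Both require global solves at the server. A third variant uses only projected gradient steps there, and returns a stationary point for slightly perturbed budgets (Theorem 4.5).

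**Lower bound.** Our main result shows that these round counts cannot be improved (Theorem 5.1). A smooth client needs a displacement of order $\sqrt n\,\epsilon$ to change its gradient by $\sqrt n\,\epsilon$. A constrained client can do so within a displacement of order $\epsilon$, by switching its active set. We use these switches to distribute a fresh $\Omega(n)$-bit secret among the clients after every $\epsilon^2$ of progress. Further progress requires a constant fraction of the bits.

### 1.2 Related Works

For centralized, linearly constrained BLO, Kornowski et al. (2024) and Khanduri et al. (2025) obtain $(\delta,\epsilon)$-Goldstein stationarity, at rates $\tilde O(d\delta^{-1}\epsilon^{-3})$ or $\tilde O(\delta^{-1}\epsilon^{-4})$. Given stochastic hypergradients, the method of Cutkosky et al. (2023) needs $O(\delta^{-1}\epsilon^{-3})$ calls. Goldstein stationarity does not imply proximity to an approximately stationary point. The latter is intractable for general Lipschitz functions (Kornowski & Shamir, 2022). Jiang et al. (2026) examine the regularity assumptions used in constrained BLO. Chen et al. (2024) give hardness results for merely convex lower levels.

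For smooth finite sums, variance reduction attains $O(N+\sqrt N\epsilon^{-2})$ evaluations, or $O(\epsilon^{-3})$ under bounded variance, also over convex sets (Fang et al., 2018; Pham et al., 2020). Peng et al. (2026) prove the matching finite-sum lower bound for individually smooth components. Arjevani et al. (2023) prove an $\epsilon^{-4}$ lower bound using an oracle without a uniform mean-squared smoothness bound. In our instance all data are uniformly smooth, and the only nonsmoothness comes from the constraint. We borrow hidden chains from Carmon et al. (2020), and the alternation of links between clients from Arjevani & Shamir (2015).

Our upper bounds assemble known tools. Linearized optimality systems are due to Robinson (1980), and globally solved bilevel models appear in Marcotte et al. (2001). Drusvyatskiy et al. (2021) derive near-stationarity from models with quadratic error. Our table analysis follows the incremental majorization method of Mairal (2015). Sampled models for weakly convex objectives are studied by Davis & Drusvyatskiy (2019); our objectives need not be weakly convex.

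**Table 1:** Guarantees for fixed problem constants, with $n=\min\{N,\epsilon^{-2}\}$.

| Result | Lower level | Objective | Rounds |
|---|---|---|---|
| FedBiC, Theorem 4.5 | Convex, Slater | Penalized | $O(1/(p\epsilon^2))$ |
| FedBiC, Theorem E.10 | Nondegenerate at the limit | Original | No rate, $p=1$ |
| Variance reduction | Strongly convex, unconstrained | Original | $O(\sqrt n\,\epsilon^{-2})$ at $A=1$ |
| **This paper** | Strongly convex, uniform LICQ | Original | $\Theta((1+n/A)\epsilon^{-2})$ |

## 2 Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be compact and convex. We study

$$\min_{x\in\mathcal X}\ \varphi(x):=\frac1N\sum_{i=1}^N\varphi_i(x),\qquad \varphi_i(x):=F_i(x,y_i(x)),\tag{1}$$

$$y_i(x):=\operatorname*{argmin}_{y\in\mathbb R^m}\{f_i(x,y):g_i(x,y)\le0\}.\tag{2}$$

Each $g_i$ has at most $q$ components. When its right-hand side is replaced by a budget vector $b_i$, we write $\varphi_i(x,b_i)$ and $\varphi(x,b)$.

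**Assumption 2.1.** There is $\ell\ge1$ such that, for every client $i$:

1. For each $x\in\mathcal X$, $f_i(x,\cdot)$ is $1/\ell$-strongly convex and every $g_{ij}(x,\cdot)$ is convex.
2. For each $x\in\mathcal X$, problem (2) has a KKT multiplier $\lambda_i(x)$ of norm at most $\ell$. The client selects a *working set* $I_i(x)$ containing every $j$ with $g_{ij}(x,y_i(x))\ge-1/\ell$. The gradients $\nabla_yg_{ij}(x,y_i(x))$, $j\in I_i(x)$, are linearly independent, with least singular value at least $1/\ell$.
3. Some convex set $\mathcal Y$ contains the unit ball around every $y_i(x)$. The maps $f_i,F_i,g_i,\nabla_yf_i,\nabla_yg_{ij}$ are $C^1$ near $\mathcal X\times\mathcal Y$. On this set the last four are $\ell$-Lipschitz and have $\ell$-Lipschitz derivatives.

Active sets may change with $x$, and active constraints may have zero multipliers.

**Definition 2.2.** A point $x\in\mathcal X$ is *$\epsilon$-stationary* for a directionally differentiable function $\psi$ if

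$$\psi'(x;x'-x)\ge-\epsilon\|x'-x\|\qquad\text{for all }x'\in\mathcal X.$$

At $\epsilon=0$ this is B-stationarity: no feasible direction gives first-order descent.

In each round of our algorithms, the server broadcasts one point. An independent, uniformly random set of $A$ clients responds. We put $p=A/N$.

## 3 FedMoT Algorithm

### 3.1 Preliminaries: The Local Model

Fix a client and an anchor $\xi\in\mathcal X$, and drop the index $i$. Keep only the constraints in $I=I(\xi)$, with multiplier $\bar\lambda$ and slack $\bar s$ at $\xi$. For $\lambda\in\mathbb R_+^I$, let $y(x,\lambda)$ minimize $\mathcal L=f+\lambda^\top g_I$ over $y$. Define

$$\Phi(x,\lambda)=F(x,y(x,\lambda)),\qquad S(x,\lambda)=-g_I(x,y(x,\lambda)).$$

At $(\xi,\bar\lambda)$, let $a=\nabla_x\Phi$, $\beta=\nabla_\lambda\Phi$, $B=\partial_xS$, and $M=\partial_\lambda S$. Let $\hat\lambda(u)$ solve the linear complementarity problem

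$$0\le\lambda\ \perp\ \bar s+u+M(\lambda-\bar\lambda)\ge0,$$

and put $h(u)=\langle\beta,\hat\lambda(u)-\bar\lambda\rangle$. The *local model* is

$$m(x,b)=\varphi(\xi)+\langle a,x-\xi\rangle+h\big(B(x-\xi)+b\big),\qquad m(x):=m(x,0).\tag{3}$$

**Lemma 3.1.** *Under Assumption 2.1, the following hold with a constant $C$ depending only on $(\ell,q)$.*

*(a) $\|a\|,\|\beta\|,\|B\|_F,\|M\|\le C$, and $M$ is symmetric with eigenvalues at least $1/C$. The maps $\hat\lambda$ and $h$ are piecewise affine and $C$-Lipschitz. The client objective $\varphi$ is $C$-Lipschitz and directionally differentiable on $\mathcal X$.*

*(b) $|\varphi(x)-m(x)|\le C\|x-\xi\|^2$ on $\mathcal X$.*

*(c) Given $x\in\mathcal X$ and $\tilde b$, put $\rho=\|x-\xi\|+\|\tilde b\|$. There is $b$ with $\|b\|\le\|\tilde b\|+C\rho^2$ such that $\varphi(\cdot,b)$ is defined near $x$ in $\mathcal X$ and, for every feasible direction $v$,*

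$$|\varphi'(x,b;v)-m'(x,\tilde b;v)|\le C\rho\|v\|.$$

A model consists of at most $q+1$ vectors in $\mathbb R^d$ and $O(q^2+1)$ scalars. We assume that clients compute it exactly. The lemma is proved in Appendix A.

### 3.2 The Algorithm

Let $L>0$ satisfy

$$|\varphi_i(x)-m_i(x)|\le\tfrac L2\|x-\xi\|^2\tag{4}$$

for all clients, anchors $\xi$, and points $x\in\mathcal X$. The server stores each client's latest model $m_i$ and its anchor $\xi_i$. It forms

$$R(x)^2=\frac1N\sum_i\|x-\xi_i\|^2,\qquad U(x)=\frac1N\sum_im_i(x)+L\,R(x)^2 .$$

**Algorithm 1 (FedMoT).**

1. Broadcast $x^0$ until every client has returned its model at $x^0$.
2. Compute $x\in\operatorname{argmin}_{\mathcal X}U$.
3. If $R(x)\le\epsilon/(12L)$, return $x$.
4. Broadcast $x$. Overwrite the entries of the responding clients by their models at $x$, and go to Step 2.

**Sampled variant.** This variant keeps no table. At $x^t$, it averages the models of $n'$ independent uniform clients to obtain $\hat m$. It takes $x^{t+1}$ to minimize $\hat m(x)+L\|x-x^t\|^2$ over the points of $\mathcal X$ within $r:=\epsilon/(6L)$ of $x^t$. The output is uniform on $x^0,\dots,x^{T-1}$.

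**Relaxed variant.** Here the server also holds vectors $z_i=(\lambda_i,s_i)$ with $0\le\lambda_i\perp s_i\ge0$. Define

$$\tilde b_i=s_i-\bar s_i-B_i(x-\xi_i)-M_i(\lambda_i-\bar\lambda_i),$$

$$W=\frac1N\sum_i\Big[m_i(x,\tilde b_i)+\epsilon^{-2}\|\tilde b_i\|^2+L\|x-\xi_i\|^2\Big].\tag{5}$$

By construction $\hat\lambda_i(B_i(x-\xi_i)+\tilde b_i)=\lambda_i$. Hence $W$ is the restriction of a convex quadratic in $(x,z_1,\dots,z_N)$ to the feasible set. Step 2 is replaced by projected gradient steps on this quadratic. Whenever an entry is written, $z_i$ is reset to $(\bar\lambda_i,\bar s_i)$. Appendix B.3 specifies the step size and the stopping tests.

## 4 Convergence Analysis

**Definition 4.1 (Problem constants).** An instance satisfying Assumption 2.1 has constants $(L,\zeta,\Delta)$, all positive, if (4) holds, $\varphi(x^0)-\min_{\mathcal X}\varphi\le\Delta$, and at every common anchor

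$$\frac1N\sum_i\Big(\|a_i-\bar a\|^2+\operatorname{Lip}(h_i)^2\|B_i\|_F^2\Big)\le\zeta^2,\qquad \bar a=\frac1N\sum_ia_i .$$

Without constraints, $\zeta$ is the usual gradient heterogeneity. By Lemma 3.1, $L$ and $\zeta$ can be chosen to depend only on $(\ell,q)$.

**Definition 4.2.** An *$\epsilon$-solution* is a point of $\mathcal X$ within distance $\epsilon/L$ of an $\epsilon$-stationary point of $\varphi$.

The following results are proved in Appendix B.

**Theorem 4.3 (Model table).** *Under Assumption 2.1, Algorithm 1 stops almost surely and returns an $\epsilon$-solution. Its expected number of rounds is at most*

$$1+\frac1p\Big(\frac{288L\Delta}{\epsilon^2}+1+\log N\Big).$$

**Theorem 4.4 (Many clients).** *Under Assumption 2.1, take $T=\lceil288L\Delta/\epsilon^2\rceil$ and $n'=\lceil(672\zeta/\epsilon)^2\rceil$. The sampled variant uses $T\lceil n'/A\rceil$ rounds and returns an $\epsilon$-solution with probability at least $2/3$.*

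**Theorem 4.5 (Polynomial-time server).** *Under Assumption 2.1, let $\epsilon\le1$. The relaxed variant returns a point that is $O(\epsilon)$-stationary for $\varphi(\cdot,b)$, for some budgets with $\frac1N\sum_i\|b_i\|=O(\epsilon^2)$. Its expected number of rounds is*

$$O\big((\Delta\epsilon^{-2}+1+\log N)/p\big).$$

*Apart from one step per round, the server takes $O((1+\Delta)\epsilon^{-4})$ projected gradient steps in expectation. Each costs $O(Nd)$ operations and one projection onto $\mathcal X$. All implied constants depend only on $(\ell,q)$.*

**Remark 4.6.** These theorems concern the bilevel objective itself and have no participation threshold. They ask more of the clients than FedBiC does. Clients solve their local problems exactly, upload up to $q+1$ vectors, and disclose their working sets and multipliers.

## 5 Lower Bounds

We prove the lower bound in a more permissive protocol. In each round the server chooses any $A$ clients and sends them everything it knows. Each chosen client makes up to $Q$ adaptive queries and reports all results. A query at $x\in\mathcal X$ reveals that client's functions on an arbitrarily small neighborhood of $x$, for all $y$. Formally, it returns their germs in $x$. Computation, memory, message length, and randomization are unrestricted.

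This protocol includes local steps, control variates, two-point estimators, and higher-order methods. Our algorithms use $Q=1$.

We also weaken the target. Call $x$ a *weak $\epsilon$-solution* if there are $\hat x\in\mathcal X$ and budgets $b$ with

$$\|\hat x-x\|\le\epsilon/L,\qquad \frac1N\sum_i\|b_i\|\le\epsilon^2/L,$$

for which the following holds. For every $\bar x\in\mathcal X$, some Clarke subgradient $G$ of $\varphi(\cdot,b)$, taken at a point within $\epsilon/L$ of $\hat x$, satisfies

$$\langle G,\bar x-\hat x\rangle\ge-\epsilon\|\bar x-\hat x\|.$$

Our hard instances are locally Lipschitz on all of $\mathbb R^d$ for every $b$, so this is well defined. Every $\epsilon$-solution is a weak $\epsilon$-solution. So is every $(\epsilon/L,\epsilon)$-Goldstein stationary point, and so is the output of Theorem 4.5 after a constant rescaling of $\epsilon$.

**Theorem 5.1 (No variance reduction).** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $1\le A\le N$, and $\epsilon\le c\min\{\zeta,\sqrt{L\Delta}\}$. Put $n=\min\{N,\zeta^2/\epsilon^2\}$, and let $Q\le2e^{cn}$. For every algorithm using at most*

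$$c\,\frac{L\Delta}{\epsilon^2}\Big(1+\frac nA\Big)$$

*rounds, there is an instance with constants $(L,\zeta,\Delta)$, in sufficiently large dimension, on which it returns a weak $\epsilon$-solution with probability at most $1/5$. Each LL problem in this instance is*

$$\min_{y\in\mathbb R}\ \tfrac12y^2\quad\text{subject to}\quad y\ge c_i(x).\tag{6}$$

*Assumption 2.1 holds with $q=1$ and with $\ell$ depending only on $(L,\zeta,\Delta)$.*

**Corollary 5.2.** *In the parameter range of Theorem 5.1, let $K^*$ be the least number of rounds that yields an $\epsilon$-solution with probability $2/3$ on all instances with constants $(L,\zeta,\Delta)$. For absolute constants $c,C$,*

$$c\,\frac{L\Delta}{\epsilon^2}\Big(1+\frac nA\Big)\ \le\ K^*\ \le\ C\Big(\frac{L\Delta}{\epsilon^2}+\log n\Big)\Big(1+\frac nA\Big).$$*Proof.* The lower bound is Theorem 5.1. For the upper bound, use Theorem 4.3 and Markov's inequality if $n=N$, and Theorem 4.4 otherwise. ∎

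For fixed constants the logarithm is of lower order. Thus $1/(p\epsilon^2)$ is the optimal order when $N\le\zeta^2/\epsilon^2$. For larger $N$, linear speedup continues until $A$ is of order $\zeta^2/\epsilon^2$, and then stops.

**Remark 5.3.** The hard objectives have the form $e_i+|c_i|$ with smooth $e_i,c_i$, and are weakly convex. A small Moreau-envelope gradient makes a point an $O(\epsilon)$-solution. Hence the $\epsilon^{-4}$ oracle rate of Davis & Drusvyatskiy (2019) is optimal for this composite class, even when each call evaluates a chosen component at several points.

The global server solves in Theorems 4.3 and 4.4 may take exponential time. The next result shows that the difficulty lies in the target. It is a search version of the hardness of checking local optimality (Vicente et al., 1994).

**Proposition 5.4.** *Computing an $\epsilon$-solution is NP-hard, even for lower levels of the form (6), linear $F_i$ and $c_i$, polyhedral $\mathcal X$, $L=1$, and $1/\epsilon$ polynomial in the input size.*

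Both lower bounds are proved in Appendix C.

## 6 Conclusion

Under strong convexity and uniform LICQ, changing active sets do not prevent finite-time stationarity for the original federated problem. They do raise the number of client contacts from order $\sqrt n\,\epsilon^{-2}$ to order $n\epsilon^{-2}$, and one constraint per client suffices for this. Our upper bounds do not cover the merely convex lower levels allowed by FedBiC. The optimal complexity for budget errors much larger than $\epsilon^2$ is also not settled here.

# Appendix

## A The Local Model

We prove Lemma 3.1. All constants and radii in this appendix depend only on $(\ell,q)$.

We use one standard estimate. Suppose $\lambda,\lambda'$ minimize differentiable convex functions $P,P'$ over the same closed convex set, and $P$ is $\mu$-strongly convex. Adding their optimality inequalities gives

$$\|\lambda-\lambda'\|\le\mu^{-1}\|\nabla P(\lambda')-\nabla P'(\lambda')\|.\tag{7}$$

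**Step 1: the reduced functions.** Let $\mathcal B$ consist of the pairs $(x,\lambda)\in\mathcal X\times\mathbb R_+^I$ with $\|x-\xi\|\le r_1$ and $\|\lambda-\bar\lambda\|\le r_1$. Strong convexity gives

$$\|y(x,\lambda)-y(\xi)\|\le\ell\|\nabla_y\mathcal L(x,y(\xi),\lambda)\|\le Cr_1.$$

For small $r_1$, these minimizers lie in $\mathcal Y$. With $H=\nabla^2_{yy}\mathcal L$, the implicit function theorem gives

$$\partial_xy=-H^{-1}\partial_x\nabla_y\mathcal L,\qquad \partial_\lambda y=-H^{-1}\nabla_yg_I^\top .$$

The eigenvalues of $H$ lie in $[1/\ell,C]$. Hence $\Phi$ and $S$ have bounded, Lipschitz derivatives on $\mathcal B$.

Moreover, $\partial_\lambda S=\nabla_yg_IH^{-1}\nabla_yg_I^\top$. By uniform LICQ, its eigenvalues are at least $1/C$ at the anchor. After shrinking $r_1$ and enlarging $C$, the same holds on $\mathcal B$.

In particular, $\hat\lambda(u)$ minimizes a strongly convex quadratic over the orthant. It is Lipschitz by (7), and affine for each choice of active coordinates.

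**Step 2: the true multiplier.** The map $S(x,\cdot)+b$ is the gradient of

$$\lambda\mapsto\langle b,\lambda\rangle-\min_y\mathcal L(x,y,\lambda).$$

Let $\lambda(x,b)$ minimize this function over $\{\lambda\ge0:\|\lambda-\bar\lambda\|\le r_1\}$. It is $C$-Lipschitz by (7), and $\lambda(\xi,0)=\bar\lambda$.

For a sufficiently small $r_2$ and $\|x-\xi\|+\|b\|\le r_2$, the ball constraint is inactive. Thus $\lambda(x,b)$ is the unique point of the ball satisfying

$$0\le\lambda\perp S(x,\lambda)+b\ge0.\tag{8}$$

Constraints outside $I$, whose budgets we leave at zero, remain strictly feasible. The KKT conditions are sufficient, so

$$\varphi(x,b)=\Phi(x,\lambda(x,b)).$$

The anchor was arbitrary and $\mathcal X$ is convex. Therefore $\varphi$ is $C$-Lipschitz on $\mathcal X$.

**Step 3: directional derivatives.** Suppose $\|x-\xi\|+\|b\|<r_2$, and let $s$ be the slack in (8). The difference quotients of $\lambda(\cdot,b)$ in a feasible direction $v$ are bounded. Let $\dot\lambda$ be a cluster point, and put $\dot s=\partial_xS\,v+\partial_\lambda S\,\dot\lambda$. Then:

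- $\dot\lambda_j=0$ if $s_j>0$;
- $\dot s_j=0$ if $\lambda_j>0$;
- $0\le\dot\lambda_j\perp\dot s_j\ge0$ if $\lambda_j=s_j=0$.

These conditions say that $\dot\lambda$ minimizes

$$\tfrac12\dot\lambda^\top\partial_\lambda S\,\dot\lambda+\dot\lambda^\top\partial_xS\,v\tag{9}$$

over a convex cone determined by the zero pattern of $(\lambda,s)$. The minimizer is unique, so the directional derivative exists. This completes (a). The same argument applies to the model, with $(B,M)$ in place of $(\partial_xS,\partial_\lambda S)$.

**Step 4: comparison.** Let $\tilde S$ be the linearization of $S$ at the anchor. Suppose $\rho\le r_0$, with $r_0$ sufficiently small. Put

$$\tilde\lambda=\hat\lambda(B(x-\xi)+\tilde b),\qquad b=\tilde b+\tilde S(x,\tilde\lambda)-S(x,\tilde\lambda).$$

Then $\|\tilde\lambda-\bar\lambda\|\le C\rho$ and $\|b-\tilde b\|\le C\rho^2$. The point $\tilde\lambda$ solves (8), with the same slack as in the model. Hence $\lambda(x,b)=\tilde\lambda$.

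The two versions of (9) therefore have the same cone, and their matrices differ by $O(\rho)$. By (7), their minimizers differ by $O(\rho\|v\|)$. Also $\nabla\Phi(x,\tilde\lambda)=(a,\beta)+O(\rho)$. This proves (c) for $\rho\le r_0$.

Taking $\tilde b=0$ gives $\|\lambda(x,0)-\tilde\lambda\|\le C\rho^2$. Since $m(x)$ is the linearization of $\Phi$ evaluated at $(x,\tilde\lambda)$, this proves (b) for $\rho\le r_0$.

For $\rho>r_0$, both claims follow from the Lipschitz bounds, with $b=0$ and a larger $C$. ∎

## B Convergence Proofs

With $r=\epsilon/(6L)$, define

$$\Gamma(x)=\max_{x'\in\mathcal X,\ \|x'-x\|\le r}\big\{\varphi(x)-\varphi(x')-3L\|x'-x\|^2\big\}\ge0.$$

**Lemma B.1.** *If $\Gamma(x)\le\epsilon^2/(48L)$, then $x$ is an $\epsilon$-solution.*

*Proof.* Let $\hat x$ minimize $\varphi+6L\|\cdot-x\|^2$ over the set defining $\Gamma(x)$. Then

$$6L\|\hat x-x\|^2\le\varphi(x)-\varphi(\hat x)\le3L\|\hat x-x\|^2+\Gamma(x).$$

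Thus $\|\hat x-x\|\le\epsilon/(12L)<r$, and the ball constraint is inactive. Optimality gives $\varphi'(\hat x;v)\ge-12L\|\hat x-x\|\|v\|\ge-\epsilon\|v\|$ for every feasible direction $v$. ∎

### B.1 Proof of Theorem 4.3

Initialization takes at most $\sum_{k\ge0}\min\{1,N(1-p)^k\}\le1+(1+\log N)/p$ rounds in expectation.

By (4), the summand $U_i=m_i+L\|\cdot-\xi_i\|^2$ satisfies

$$\varphi_i(x)+\tfrac L2\|x-\xi_i\|^2\le U_i(x)\le\varphi_i(x)+\tfrac{3L}2\|x-\xi_i\|^2.\tag{10}$$

Refreshing entry $i$ at $x$ changes $U_i(x)$ to $\varphi_i(x)$. Each entry is refreshed with probability $p$. Every round therefore decreases $\min U$, in conditional expectation, by at least

$$\frac{pL}2R(x)^2\ge\frac{p\epsilon^2}{288L}.$$

Initially $\min U\le\varphi(x^0)$, and always $\min U\ge\min\varphi$. Sum the decreases up to the stopping time truncated at $k$, and let $k\to\infty$. This gives the round bound.

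At termination, (10) shows that every $x'\in\mathcal X$ satisfies

$$\varphi(x)\le U(x)\le U(x')\le\varphi(x')+3L\|x'-x\|^2+3LR(x)^2.$$

Hence $\Gamma(x)\le3LR(x)^2\le\epsilon^2/(48L)$, and Lemma B.1 applies. ∎

### B.2 Proof of Theorem 4.4

**Step 1: sampling.** One round supplies $A$ independent uniform indices. To obtain them, draw $A$ independent uniform labels and keep only their pattern of repetitions. Replace the distinct labels by the first members of a random ordering of the responding set.

**Step 2: uniform accuracy.** Let $\bar m$ average all $N$ models at $x^t$. Let $E_t$ be the supremum of

$$\big|(\hat m-\bar m)(x^t+v)-(\hat m-\bar m)(x^t)\big|$$

over $\|v\|\le r$. The linear terms in (3) contribute at most $r\zeta/\sqrt{n'}$ in expectation.

For the remaining terms we use the vector contraction inequality (Maurer, 2016). For independent signs $\varsigma_k,\varsigma_{kj}$ and Lipschitz functions $h_k$, it gives

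$$\mathbb E\sup_{\|v\|\le r}\sum_k\varsigma_kh_k(B_kv)\le\sqrt2\,\mathbb E\sup_{\|v\|\le r}\sum_{k,j}\varsigma_{kj}\operatorname{Lip}(h_k)(B_kv)_j.$$

The right side is at most $\sqrt2\,r\big(\sum_k\operatorname{Lip}(h_k)^2\|B_k\|_F^2\big)^{1/2}$. Symmetrization costs a factor two. Since $h_k(0)=0$, the absolute value costs at most another factor two. Therefore

$$\mathbb EE_t\le(1+4\sqrt2)\,r\zeta/\sqrt{n'}\le7r\zeta/\sqrt{n'}.$$

**Step 3: descent.** For every $x'\in\mathcal X$ within $r$ of $x^t$, the definition of $x^{t+1}$ and (4) give

$$\varphi(x^{t+1})\le\bar m(x^{t+1})+L\|x^{t+1}-x^t\|^2\le\varphi(x')+\tfrac{3L}2\|x'-x^t\|^2+2E_t.$$

Thus $\Gamma(x^t)\le\varphi(x^t)-\varphi(x^{t+1})+2E_t$. At the output,

$$\mathbb E\Gamma\le\frac\Delta T+\frac{14r\zeta}{\sqrt{n'}}\le\frac{\epsilon^2}{144L}.$$

Markov's inequality and Lemma B.1 finish the proof. ∎

### B.3 Proof of Theorem 4.5

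Choose $L\ge1$ depending only on $(\ell,q)$. Give $\mathbf z=(x,z_1,\dots,z_N)$ the norm

$$\|\mathbf z\|^2=\|x\|^2+\frac1N\sum_i\|z_i\|^2.$$

In this norm, the quadratic $W$ has a $\Lambda$-Lipschitz gradient, with $\Lambda=C\epsilon^{-2}$.

**Step 1: the server iteration.** Starting from the current point, repeat

$$\mathbf z^+\in\operatorname*{argmin}_{\mathbf z'\text{ feasible}}\ \langle\nabla W(\mathbf z),\mathbf z'-\mathbf z\rangle+\Lambda\|\mathbf z'-\mathbf z\|^2.$$

This projection splits into a projection onto $\mathcal X$ and planar projections onto unions of two half-axes. Stop at $\mathbf z^+$ as soon as $3\Lambda\|\mathbf z^+-\mathbf z\|\le\epsilon$.

Each step lowers $W$ by at least $\frac\Lambda2\|\mathbf z^+-\mathbf z\|^2$. Except at the last step, this exceeds $\epsilon^2/(18\Lambda)$.

Let $\dot{\mathbf z}$ be the right derivative of a feasible curve leaving the final point. Optimality of the projection gives $\langle\nabla W(\mathbf z)+2\Lambda(\mathbf z^+-\mathbf z),\dot{\mathbf z}\rangle\ge0$. Hence

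$$\langle\nabla W(\mathbf z^+),\dot{\mathbf z}\rangle\ge-\epsilon\|\dot{\mathbf z}\|.\tag{11}$$

**Step 2: rounds and work.** Since $h_i$ is $C$-Lipschitz, the $i$th summand of (5) is at least

$$\varphi_i(x)+\tfrac L2\|x-\xi_i\|^2-C_1\epsilon^2,\qquad C_1=C^2/4.$$

A refresh changes this summand to $\varphi_i(x)$. In Step 3 of Algorithm 1, use the test $LR(x)^2\le4C_1\epsilon^2$. Each round then lowers $W$ by at least $pC_1\epsilon^2$ in conditional expectation.

Initially $W=\varphi(x^0)$, and always $W\ge\min\varphi-C_1\epsilon^2$. So the expected total decrease is at most $\Delta+C_1\epsilon^2$. Summing as in Appendix B.1 gives both complexity bounds.

**Step 3: the output.** The feasible vector $z_i$ is a piecewise-affine, $C$-Lipschitz function of $(x,\tilde b_i)$. We may therefore apply (11) along straight lines in these coordinates.

First shrink every $\tilde b_i$ to $(1-t)\tilde b_i$, keeping $x$ fixed. With $\nu^2=\frac1N\sum_i\|\tilde b_i\|^2$, we obtain

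$$C\nu-2\epsilon^{-2}\nu^2\ge-C\epsilon\nu.$$

Thus $\nu=O(\epsilon^2)$.

Next move $x$ in a feasible direction $v$, keeping $\tilde b$ fixed. This gives

$$\frac1N\sum_im_i'(x,\tilde b_i;v)\ge-\big(C\epsilon+2LR(x)\big)\|v\|.$$

The quantities $\rho_i=\|x-\xi_i\|+\|\tilde b_i\|$ have mean square $O(\epsilon^2)$. Lemma 3.1(c) now supplies budgets, independent of $v$, with mean norm $O(\epsilon^2)$ and $\varphi'(x,b;v)\ge-O(\epsilon)\|v\|$. ∎

## C Lower Bound Proofs

We construct an instance at unit scale and rescale it in Appendix C.4. All constants in the construction are absolute.

### C.1 The Instance

Let $T,J\ge2$ be even, with $J\le N$. Divide the clients as evenly as possible into $J$ types. If type $j$ has $N_j$ clients, put $\gamma_j=N/(JN_j)\in[1/2,2]$. Write

$$x=(x_1,\dots,x_T,w)\in(\mathbb R^D)^T\times\mathbb R^J,$$

$$\mathcal X=\{x:\ \|x_t\|\le7\text{ for all }t,\ \ \|w\|_\infty\le J^{-1/2}\},\qquad x^0=0.$$

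Independently choose uniform unit vectors $u_t\in\mathbb R^D$ and uniform *secrets* $\sigma_t\in\{\pm1\}^J$. Define

$$v_t=\langle u_t,x_t\rangle,\qquad \chi_t=\langle\sigma_t,w\rangle/\sqrt J .$$

Here $v_t$ measures progress along the $t$th hidden direction, and $\chi_t$ measures agreement with the $t$th secret.

The region of stage $t$ and its gate are

$$P_t=\{v\in\mathbb R^T:\ v_s\ge5\text{ for }s<t,\ \ v_t\le3\},\qquad \omega_t=\big(1-\operatorname{dist}(v,P_t)^2\big)_+^2 .$$

The sets $P_t$ are convex and at mutual distance at least $2$. At any point, at most one gate therefore has a nonzero value or gradient. Also $\|\nabla\omega_t\|\le2$, and the gradients are uniformly Lipschitz.

Define $\phi$ by $\phi(0)=0$ and $\phi'(v)=\min\{1,(v-1)_+\}$. The *hint* of stage $t$ is

$$H_t=\omega_t\,(\chi_t-\tfrac12)_+^2\,v_t.$$

On the unit neighborhood of $\mathcal X$, every signed partial sum of gates or hints has bounded value, bounded gradient, and Lipschitz gradient. The bounds do not depend on $T$, because at most two summands contribute at any pair of points.

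Choose $C_0\ge1$ bounding $\|\nabla\sum_tH_t\|$ on this neighborhood, and set

$$\kappa=\frac1{16},\qquad\theta=\frac{\kappa}{32C_0},\qquad\delta_0=\frac\theta{1000}.$$

For a client $i$ of type $j$, define

$$c_i(x)=\gamma_j\kappa\Big(\sqrt J\,w_j-2\sum_t\sigma_{t,j}\,\omega_t\Big),$$

$$e_i(x)=-\sum_t\phi(v_t)-2\gamma_j\theta\sum_{t\equiv j\ (\mathrm{mod}\ 2)}H_t .$$

Its bilevel data are

$$f_i=\tfrac12y^2,\qquad g_i=c_i(x)-y,\qquad F_i=e_i(x)-c_i(x)+2y.\tag{12}$$

With budget $b_i$, the LL solution is $(c_i-b_i)_+$. Consequently,

$$\varphi_i(x,b_i)=e_i(x)+|c_i(x)-b_i|-b_i,\qquad \frac1N\sum_ie_i=-\sum_t\phi(v_t)-\theta\sum_tH_t.\tag{13}$$

Take the working set to contain the single constraint at every point. The model (3) is then $\tilde e_i+|\tilde c_i|$, where tildes denote linearization at the anchor. The factor $\sqrt J$ occurs only in a linear term of $c_i$. Hence (4) holds with an absolute constant $L_0\ge1$.

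The function $h_i$ is $2$-Lipschitz and $\|\nabla c_i\|\le C\sqrt J$. The gradients $\nabla e_i$ differ from one another by $O(1)$. Also $0\le\phi\le6$ on $[-7,7]$. The instance therefore has constants

$$(L_0,\ C\sqrt J,\ CT).\tag{14}$$

### C.2 No Stationarity Before the Last Stage

**Lemma C.1.** *Suppose $x\in\mathcal X$, $v_T<6$, and $\frac1N\sum_i|b_i|\le\delta_0$. There is $\bar x\in\mathcal X$ such that*

$$\langle G,\bar x-x\rangle<-\delta_0\|\bar x-x\|$$

*for every Clarke subgradient $G$ of $\varphi(\cdot,b)$ at every $x'$ with $\|x'-x\|\le\delta_0$.*

*Proof.* By (13),

$$G=\frac1N\sum_i\big(\nabla e_i+\tau_i\nabla c_i\big)(x'),$$

where $\tau_i\in[-1,1]$ equals the sign of $c_i(x')-b_i$ whenever that number is nonzero. The $x_t$ block of $G$ has the form $G_tu_t$.

Let $t$ be the first index with $v_t<6$. In each case below, $\|\bar x-x\|\le14$. It suffices to show $\langle G,\bar x-x\rangle\le-\theta/64$.

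**Case 1: $v_t\ge2$.** Obtain $\bar x$ by replacing $x_t$ with $7u_t$. We have

$$G_t\le-(1-\delta_0)+\theta C_0+4\kappa\le-\tfrac12.$$

Since $7-v_t>1$, the claim follows.

In the remaining cases $v_t<2$. Then $\omega_t\equiv1$ near $x'$, and all other gates vanish there.

**Case 2: $v_t<2$ and $\chi_t\ge3/4$.** Use the same $\bar x$. Near $x'$, no $c_i$ depends on $x_t$. Since $\chi_t(x')\ge5/8$ and $\phi'\ge0$, we get $G_t\le-\theta/64$.

**Case 3: $v_t<2$ and $\chi_t<3/4$.** Obtain $\bar x$ by replacing $w$ with $\sigma_t/\sqrt J$. This displacement has norm at most $2$. Put

$$\alpha_j=1-\sigma_{t,j}\sqrt J\,w_j\in[0,2].$$

The mean of these numbers is $1-\chi_t>1/4$. Writing $j=j(i)$ for the type of client $i$, the constraint terms contribute

$$\kappa\sum_i\frac{\gamma_j}N\,\tau_i\sigma_{t,j}\alpha_j\tag{15}$$

to $\langle G,\bar x-x\rangle$. The weights $\gamma_j/N$ give each type total mass $1/J$.

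If $\sqrt J|w'_j-w_j|<1/2$, then $-\sigma_{t,j}c_i(x')>\kappa/4$. If also $|b_i|<\kappa/4$, it follows that $\tau_i\sigma_{t,j}=-1$. By Markov's inequality, the clients violating either condition have total weight at most $4\delta_0^2+8\delta_0/\kappa$. Thus (15) is at most

$$\kappa\Big(-\frac14+4\big(4\delta_0^2+8\delta_0/\kappa\big)\Big)\le-\frac\kappa8.$$

The hints add at most $2\theta C_0=\kappa/16$. The total is at most $-\kappa/16\le-\theta/64$. ∎

### C.3 Progress Requires Many Clients

**Lemma C.2.** *Let $Q\le2e^{J/64}$. If an algorithm uses $K\le cT(1+J/A)$ rounds and $D$ is sufficiently large, then its output has $|v_T|<1$ with probability at least $4/5$.*

*Proof.* Fix the algorithm's random seed. Extend its run with idle rounds when necessary.

Choose an absolute $J_0$ such that $(J/2)e^{-J/64}\le1/20$ for all $J\ge J_0$. Put $k_0=\lfloor J/(4A)\rfloor$ if $J\ge\max\{J_0,4A\}$, and $k_0=1$ otherwise. Then $k_0=\Omega(1+J/A)$, so we may assume $K\le Tk_0/4$.

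**Step 1: a simulated run.** The *level-$h$ data* are obtained by replacing $v_s$ with zero for every $s>h$. This makes $H_s$ vanish for $s>h$, and $\omega_s$ vanish for $s>h+1$. For type $j$, these data depend only on

$$u_1,\dots,u_h,\qquad\sigma_1,\dots,\sigma_h,\qquad\sigma_{h+1,j}.\tag{16}$$

Run the algorithm in $T/2$ phases, indexed by $t=1,3,\dots,T-1$. In phase $t$, a query *passes* if its client has odd type and $\chi_t\ge1/2$ at the query point.

Answer a passing query, and that client's remaining queries in the same round, with level-$t$ data. Answer all other queries with level-$(t-1)$ data. End the phase after $k_0$ rounds, or after the first round containing a pass if that comes earlier. Call the phase *short* if it has fewer than $k_0$ rounds.

**Step 2: few phases are short.** There is nothing to prove when $k_0=1$. Otherwise, (16) shows that $\sigma_t$ is independent of the history before phase $t$.

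Consider a modified phase that runs for $k_0$ rounds and answers every query at level $t-1$. If the original phase contains a pass, so does the modified phase.

All queries in the modified phase are determined by information independent of $\sigma_t$ and by at most $k_0A\le J/4$ adaptively selected coordinates of $\sigma_t$. Given these, the remaining coordinates are independent uniform signs. The selected coordinates contribute at most $1/4$ to $\chi_t$. By Hoeffding's inequality, each query passes with probability at most $e^{-J/32}$.

There are at most $JQ/4$ queries, so the phase is short with probability at most $1/20$. By Markov's inequality, with probability at least $9/10$, fewer than half the phases are short. On this event the phases cover the first $K$ rounds.

**Step 3: hidden directions stay hidden.** A query depends only on answers from earlier rounds and on its own client's earlier answers. All those answers have level at most the level of the query.

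Fix $s$ and one query slot. The event that its level is below $s$, and its location on that event, are therefore determined without $u_s$. Likewise, if the phases cover $K$ rounds, that event and the output are determined without $u_T$.

For any fixed vector $z$ of norm at most $7$, the spherical cap bound gives

$$\mathbb P(|\langle u_s,z\rangle|\ge1)\le2e^{-D/98}.$$

Take $D\ge98\log(20(KAQT+1))$. With probability at least $9/10$, two properties hold. Every query of level $h$ in the first $K$ simulated rounds has $|v_s|<1$ for all $s>h$. The simulated output, if reached, has $|v_T|<1$.

**Step 4: the simulation is exact.** Assume the events of Steps 2 and 3, and consider a query of level $h$. Near this query:

- $\phi(v_s)=0$ for all $s>h$;
- $\omega_s=0$ for all $s>h+1$;
- $\omega_{h+1}$ does not depend on $v_s$ for any $s>h$.

The true and simulated data can thus differ only through $H_{h+1}$. If $h=t$, the client has odd type and does not hold this hint. If $h=t-1$, either the client has even type and does not hold it, or $\chi_t<1/2$ and the hint vanishes near the query.

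Every simulated answer is therefore correct. By induction, the simulated and true runs coincide. Their common output has $|v_T|<1$, and the two events hold together with probability at least $4/5$. ∎

### C.4 Proof of Theorem 5.1

Put $\alpha=\epsilon/\delta_0$ and $\eta=\alpha L_0/L$. Replace $\mathcal X$ by $\eta\mathcal X$. In (12), replace $c_i(x)$ and $e_i(x)$ by $\alpha\eta\,c_i(x/\eta)$ and $\alpha\eta\,e_i(x/\eta)$. By (14), the new constants are

$$\big(L,\ C\epsilon\sqrt J,\ CT\epsilon^2/L\big).$$

For a small absolute $c'$, let $J$ be the largest even integer at most $\min\{N,c'\zeta^2/\epsilon^2\}$. Let $T$ be the largest even integer at most $c'L\Delta/\epsilon^2$. The instance then has constants $(L,\zeta,\Delta)$. For sufficiently small $c$, the hypotheses give

$$J,T\ge2,\qquad J=\Omega(n),\qquad T=\Omega(L\Delta/\epsilon^2),\qquad Q\le2e^{J/64}.$$

The gradients of $c_i$ and $e_i$ are $O(\zeta+\sqrt{L\Delta})$ in norm and $O(L)$-Lipschitz. The multipliers $(c_i)_+$ are $O(\Delta)$, and $\partial_yg_i=-1$. Hence Assumption 2.1 holds as claimed.

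At unit scale, slope $\epsilon$ becomes $\delta_0$. Distance $\epsilon/L$ becomes $\delta_0/L_0\le\delta_0$. Budget size $\epsilon^2/L$ becomes $\delta_0^2/L_0\le\delta_0$.

By Lemma C.2, with probability at least $4/5$, every admissible $\hat x$ near the output has $v_T<2$. Lemma C.1, applied at $\hat x$, shows that the output is not a weak $\epsilon$-solution. Averaging over $(u_t,\sigma_t)_{t\le T}$ gives a fixed instance with this failure probability. ∎

### C.5 Proof of Proposition 5.4

Consider a Max-Cut instance $(V,E)$ with integer threshold $1\le k\le|E|$. Let

$$\mathcal X=\{(z,t):\|z\|_\infty\le t\le1\},\qquad\operatorname{cut}(z)=\tfrac12\sum_{uv\in E}|z_u-z_v|.$$

Give each edge $uv$ one client of the form (6), with

$$c_i=\tfrac12(z_u-z_v),\qquad F_i=(k-\tfrac12)t/|E|+c_i-2y.$$

Then $|E|\varphi=(k-\frac12)t-\operatorname{cut}(z)$. The models are exact, so $L=1$ is admissible. Set $\epsilon=1/(8|E|(|V|+1))$.

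Suppose $(z,t)$ is $\epsilon$-stationary and $t>0$. The point $z/t$ is a convex combination of the sign vectors obtained by thresholding its coordinates. The function $\operatorname{cut}$ is affine on their convex hull and integer-valued at each of them. Let $k'$ be the largest of these integers. Moving toward a maximizing sign vector, with $t$ fixed, shows that

$$k'-\tfrac14\le\operatorname{cut}(z/t)\le k'.$$

The derivative of $|E|\varphi$ along $(z/t,1)$ is therefore at least $1/2$ if $k'<k$, and at most $-1/4$ if $k'\ge k$. Stationarity permits a rate of decrease of at most $1/8$ along this vector or its negative. Hence $k'\ge k$ and $t=1$.

If no cut has size at least $k$, every $\epsilon$-stationary point thus has $t=0$. If such a cut exists, it gives a direction with derivative at most $-1/2$ at the origin, so every $\epsilon$-stationary point has $t=1$. The last coordinate of any $\epsilon$-solution decides the Max-Cut instance. ∎
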